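# Offline Reinforcement Learning from Unlabelled Behaviour Mixtures: The Minimax Price of Missing Cluster Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline datasets often pool trajectories from several behaviour policies without recording which policy produced which trajectory. We determine what these missing labels cost when the behaviours lie in a known class of $N$ policies, returns are observed and lie in $[0,1]$, and the environment is arbitrary. The goal is to come within $\varepsilon$ of every behaviour whose share of the data is at least $w$. Suppose that there are at most $K$ behaviours, forming effectively at most $\Lambda$ distinguishable clusters, and let $\kappa=\min\{K,\Lambda/(w\varepsilon)\}$. Up to logarithmic factors, the minimax number of trajectories is

$$\frac{\log N}{w\varepsilon}\Big(\kappa+\frac1\varepsilon\Big)\ \text{ without labels},\qquad \frac1{w\varepsilon}\Big(\log N+\frac1\varepsilon\Big)\ \text{ with labels}.$$

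The lower bounds assume $K\ge2$, $\Lambda\ge3$, small $w$ and $\varepsilon$, and $N$ at least a fixed polynomial in $\kappa$. The upper bounds are independent of the horizon, allow unbounded $K$, and do not require identifiable clusters. We also show that a value class cannot replace the policy class. If only the behaviours' value functions are realisable and each behaviour has good coverage, labelled data suffice, but no amount of unlabelled data independent of the number of states does.

## 1 Introduction

Datasets for offline reinforcement learning (RL) are rarely collected by one policy. They combine operators of different skill, scripted controllers and checkpoints of a training run. A basic requirement of a learner is that it should do as well as the best source that contributed a substantial part of the data.

If every trajectory carries the name of its source, the learner can select the best source and imitate it. Without such labels, a natural response is to reconstruct them. Anonymous (n.d.), the starting point of this paper, clusters the trajectories, fits a policy and a value function to each cluster, and uses these to regularise a critic. That analysis takes the behaviour policies as given. Guarantees for recovering them, such as those of Kausik et al. (2023), need well-separated behaviours and a mixing environment.

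This leaves open how much the labels matter. We answer the question in the minimax sense, without separation, mixing, or a model of the dynamics. Our contributions are as follows.

- **The price of missing labels.** For a finite realisable policy class, we find the labelled and unlabelled sample complexities up to logarithmic factors, in the parameter range of Theorem 1. When $\log N\ge1/\varepsilon$, their ratio is $\kappa+1/\varepsilon$ up to such factors. It stops growing with the number of behaviours once $K$ exceeds $\Lambda/(w\varepsilon)$.
- **An estimator for arbitrarily many behaviours.** We run two online soft clusterings, tilted in opposite directions, and squeeze the value of a policy between them. For bounded $\Lambda$, the error is $\tilde O(n^{-1/2})$ at every horizon, however many behaviours there are. For finite action sets, this version runs in time polynomial in $N$.
- **A separation for value-based learning.** With realisable behaviour values and good coverage but no policy class, removing the labels makes state-independent sample complexity impossible. This happens with three behaviours and two steps.

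## 2 Background

**Notation** Appendix A lists our conventions.

**Decision Process** An episode is a trajectory $\tau=(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$. Rewards are non-negative, and the return $R=\sum_hr_h$ is at most 1. A policy specifies an action density $\pi(a\mid x_h)$, relative to a fixed measure on actions, at each history $x_h=(s_1,a_1,r_1,\dots,s_h)$. Its value is $J(\pi)=\mathbb E_\pi R$.

The likelihood $\pi(\tau)=\prod_h\pi(a_h\mid x_h)$ can be computed without knowing the environment. It is the density of the trajectory law of $\pi$ relative to a measure that depends only on the environment. We write $\int$ for integration against this measure, and

$$D^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$$

for the squared Hellinger distance. Our upper bounds for policy classes do not use the Markov property. All our lower bounds use finite Markov decision processes (MDPs), Markov behaviours and $H\le2$.

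**Heterogeneous Datasets** Each of $n$ independent trajectories is generated by drawing a label $k$ with probability $w_k$, its *share*, and then following the behaviour $\beta_k$. The pooled data therefore follow a history-dependent policy $\mu$ with likelihood $\mu(\tau)=\sum_kw_k\beta_k(\tau)$. A *labelled* dataset also records $k$. A label is only a name and does not reveal the policy.

**Assumption 1.** Every behaviour belongs to a known class $\Pi$ with $|\Pi|\le N$, where $N\ge2$.

This assumption is in force everywhere except Section 5.3.

**Objective** Given $0<w\le\max_kw_k$, the regret of a policy $\hat\pi$ is

$$\mathrm{Reg}(\hat\pi)=\max_{k:\,w_k\ge w}J(\beta_k)-J(\hat\pi).$$

The learner may output any policy, including one outside $\Pi$.

## 3 Motivation

Two natural approaches fall short.

The first is to recover the behaviours from their actions. Consider a one-step problem with $d$ states and actions $\pm1$. Two behaviours of equal share play $\theta_s$ and $-\theta_s$ in state $s$, for an unknown $\theta\in\{\pm1\}^d$. They never agree, yet the pooled actions are fair coin flips for every $\theta$. The actions carry no information about either behaviour.

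The second is to fit a model $\nu$ of the pooled policy and use clipped importance sampling. Since $\beta_k\le\mu/w_k$, the relevant weights do not grow with the horizon. However, the usual bound on the bias is of order $D(\mu,\nu)/\sqrt w$. This leads to $\tilde O(K\log N/(w\varepsilon^2))$ trajectories, which is uninformative when almost every trajectory has its own behaviour.

To treat that case, we count behaviours only to the extent that they can be told apart.

**Definition 1.** The *effective number of clusters* is

$$K_{\rm eff}=\sum_k\mathbb E_{\beta_k}\Big[\frac{w_k\beta_k(\tau)}{\mu(\tau)}\Big]=1+\sum_kw_k\,\chi^2(\beta_k\,\|\,\mu).$$

The fraction is the posterior probability of label $k$. Thus $K_{\rm eff}$ is the trace of the confusion matrix of the Bayes soft clustering. It is at most the number of behaviours, with equality when their trajectory laws are mutually singular. If the behaviours form $G$ groups, and each is within $\chi^2$-divergence $c$ of its group's mixture, then $K_{\rm eff}\le(1+c)G$ whatever the group sizes.

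Let $n_{\rm U}$ be the least $n$ with the following property. For every class $\Pi$ of size at most $N$, some learner using $n$ unlabelled trajectories has $\mathbb E\,\mathrm{Reg}\le\varepsilon$ in every environment, for every mixture of at most $K$ behaviours with $K_{\rm eff}\le\Lambda$ and $\max_kw_k\ge w$. The learner knows $\Pi$ and these parameters. We write $K=\infty$ when the number of behaviours is unrestricted. Define $n_{\rm L}$ in the same way for labelled data.

**Theorem 1.** *Let $2\le K\le\infty$, $3\le\Lambda<\infty$, $w\le1/3$ and $\varepsilon\le1/33$. Put $\kappa=\min\{K,\Lambda/(w\varepsilon)\}$, and let $N\ge(10\kappa)^7$. Then*

$$n_{\rm U}=\tilde\Theta\Big(\frac{\log N}{w\varepsilon}\Big(\kappa+\frac1\varepsilon\Big)\Big),\qquad n_{\rm L}=\tilde\Theta\Big(\frac1{w\varepsilon}\Big(\log N+\frac1\varepsilon\Big)\Big).$$

*The restrictions on the parameters are needed only for the lower bounds.*

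*Proof.* Combine Corollary 5 with Theorems 6 and 7, taking failure probability $\varepsilon/2$ in the upper bounds. □

Table 1: Three cases of Theorem 1, up to logarithmic factors.

| Data | Minimax number of trajectories |
|---|---|
| Labelled | $\dfrac{\log N}{w\varepsilon}+\dfrac1{w\varepsilon^2}$ |
| Unlabelled, at most $K$ behaviours | $\dfrac{K\log N}{w\varepsilon}+\dfrac{\log N}{w\varepsilon^2}$ |
| Unlabelled, any number of behaviours, $K_{\rm eff}\le\Lambda$ | $\dfrac{\Lambda\log N}{w^2\varepsilon^2}$ |

## 4 Proposed Method

We estimate $J(\pi)$ by averaging a trajectory statistic $\varphi$ that is updated after each episode. Section 4.1 produces two models of the pooled policy. On average, $\nu^+$ overestimates $\mathbb E_\mu\varphi$ and $\nu^-$ underestimates it. Section 4.2 chooses $\varphi$ so that the two models lie on the opposite sides of $J(\pi)$. Up to small errors, we then have

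$$\mathbb E_\mu\varphi\ \le\ \mathbb E_{\nu^+}\varphi\ \le\ J(\pi)\ \le\ \mathbb E_{\nu^-}\varphi\ \le\ \mathbb E_\mu\varphi .$$

All these quantities must nearly coincide. Section 4.3 makes this precise.

### 4.1 Tilted Soft Clustering

Let $\mathcal M=\{\pi_1,\dots,\pi_M\}$ be a known dictionary of policies. Suppose that, for an unknown probability vector $v$ and a known $I\ge0$,

$$\mu=\sum_jv_j\pi_j,\qquad\sum_jv_j\,\chi^2(\pi_j\,\|\,\mu)\le I.\tag{1}$$

For example, we may take $\mathcal M=\Pi$ and $I=\Lambda-1$.

Start from uniform weights $p_1$, and let $\nu_t=\sum_jp_{t,j}\pi_j$. After observing $\tau_t$, move the weights towards its posterior cluster assignment:

$$p_{t+1,j}=(1-g_t)\,p_{t,j}+g_t\,\frac{p_{t,j}\pi_j(\tau_t)}{\nu_t(\tau_t)},\qquad g_t=\eta\,G_t(\tau_t).\tag{2}$$

For constant $G_t$, this is predictive recursion (Newton, 2002), or Soft-Bayes (Orseau et al., 2017). A step size that depends on the trajectory tilts the model towards trajectories where $G_t$ is large.

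**Proposition 2.** *Assume (1), and let $0<\eta\le1/48$. Suppose that each function $G_t$ takes values in $[1,3]$ and is determined by $\tau_1,\dots,\tau_{t-1}$. With probability at least $1-\delta$,*

$$\frac1n\sum_{t=1}^n\Big[\mathbb E_\mu G_t-\mathbb E_{\nu_t}G_t+\tfrac12D^2(\mu,\nu_t)\Big]\le\frac{\log(M/\delta)}{\eta n}+162\,\eta I.\tag{3}$$

*Proof.* See Appendix B.1. □

The one-sided error in the mean of $G_t$ is therefore controlled at the scale of the *squared* Hellinger distance.

### 4.2 An Order-Reversing Correction

Fix two policies $\nu^+$ and $\nu^-$, and let $\nu=(\nu^++\nu^-)/2$ be their mixture. Let $\tau_{:h}=(x_h,a_h)$, and define

$$U_0=0,\qquad U_h=\frac{\nu^+(\tau_{:h})-\nu^-(\tau_{:h})}{\nu^+(\tau_{:h})+\nu^-(\tau_{:h})},\qquad u_h=U_h-U_{h-1}.$$

When the denominator vanishes, set $U_h=U_{h-1}$. Under $\nu$, this is a martingale in $[-1,1]$ that moves only when an action is drawn.

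For $c>0$, let $[u]_c$ denote $u$ clipped to $[-c,c]$. Define a truncated copy of $U$ by $Y_0^c=0$ and

$$Y_h^c=Y_{h-1}^c+\mathbf 1\{|Y^c_{h-1}|\le c\}\,\Big([u_h]_c-\mathbb E_\nu\big[[u_h]_c\mid x_h\big]\Big).\tag{4}$$

The conditional expectation is over one action drawn from $\nu$, so it does not involve the environment. Given $F,\lambda>0$ and an integer $\ell\ge1$, we add these copies over dyadic scales:

$$Z=8F\sum_{i=0}^{\ell-1}\frac{Y_H^{b_i}}{b_i},\qquad b_i=2^i\cdot32F\lambda.\tag{5}$$

**Proposition 3.** *Suppose that $b_{\ell-1}\ge1$. Then $|Z|\le24F\ell$. In every environment, and for every statistic $f$ with values in $[0,F]$, the corrected statistic $\varphi=f-Z$ satisfies*

$$\mathbb E_{\nu^+}\varphi-\mathbb E_\nu f\;=\;\mathbb E_\nu f-\mathbb E_{\nu^-}\varphi\;\le\;\lambda\Big(9\,\mathbb E_\nu f^2-\tfrac12\,\mathbb E_\nu\varphi^2\Big).\tag{6}$$

*Proof.* See Appendix B.2. □

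Neither bound depends on $H$. The negative term in (6) will also control the variance of the estimator.

### 4.3 Complete Algorithm

The inputs are a target policy $\pi$, a coverage level $C\ge1$, the pair $(\mathcal M,I)$, and $\delta\le1/2$. Set

$$F=4C,\qquad\ell=\lceil\log_2n\rceil+1,\qquad B=25F\ell,$$

$$\lambda=\min\Big\{\frac1B,\sqrt{\frac{\log(1/\delta)}{Fn}}\Big\},\qquad\eta=\min\Big\{\frac1{48},\sqrt{\frac{\log(M/\delta)}{nI}}\Big\}.$$

Maintain two weight vectors, both initially uniform, with mixtures $\nu_t^+$ and $\nu_t^-$. For $t=1,\dots,n$, perform three steps.

I. **Importance weighting.** Let $\nu_t=(\nu_t^++\nu_t^-)/2$ and $f_t=\min\{\pi/\nu_t,F\}\,R$.

II. **Correction.** Build $Z_t$ from $\nu_t^\pm$ by (5), and let $\varphi_t=f_t-Z_t$.

III. **Soft clustering.** Update the two weight vectors by (2), using $G_t^\pm=2\pm\varphi_t/B$.

The output is $\hat J(\pi)=\frac1n\sum_t\varphi_t(\tau_t)$.

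**Theorem 4.** *Assume (1). There is a deterministic*

$$\mathcal E\lesssim\sqrt{\frac{C\log(1/\delta)}n}+C\log(2n)\Big(\sqrt{\frac{I\log(M/\delta)}n}+\frac{\log(M/\delta)}n\Big)$$

*such that the following holds with probability at least $1-4\delta$. We have $\hat J(\pi)\le J(\pi)+\mathcal E$. If $\pi(\tau)\le C\mu(\tau)$ for all $\tau$, we also have $\hat J(\pi)\ge J(\pi)-\mathcal E$.*

*Proof.* See Appendix B.3. □

To learn a policy, we evaluate every $\pi\in\Pi$ with $C=1/w$ and return a maximiser of $\hat J$.

**Corollary 5.** *Suppose that there are at most $K$ behaviours and that $K_{\rm eff}\le\Lambda$. Let $\iota=\log(N/\delta)$. With a dictionary chosen from $\Pi$ and these parameters, the learner satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}\lesssim\sqrt{\frac\iota{nw}}+\frac{\log(2n)}w\,\min\Big\{\sqrt{\frac{(\Lambda-1)\iota}n}+\frac\iota n,\ \ \frac{K\log(Nn/\delta)}n\Big\}.$$

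*Proof.* See Appendix B.4. □

The first entry of the minimum uses $\mathcal M=\Pi$. For a finite action set $\mathcal A$, it requires $O(nNH|\mathcal A|(N+\log n))$ arithmetic operations and policy evaluations. The second entry uses a dictionary of size exponential in $K$.

## 5 Lower Bounds and Comparisons

### 5.1 Unlabelled Datasets

**Theorem 6.** *Under the conditions of Theorem 1,*

$$n_{\rm U}\gtrsim\frac{\log N}{w\varepsilon^2}+\frac{\kappa\log N}{w\varepsilon}.$$

*Proof.* See Appendix B.5. □

The two terms have different causes. The first arises because a pooled policy can have many decompositions, as in Section 3. The second arises even when the policy of the good behaviour is known. Many minor behaviours can enter the states that it visits and choose slightly worse actions there, which makes it look worse than it is.

### 5.2 Labelled Datasets

To price the labels, we also need the optimal labelled rate. Behaviour cloning of a stochastic policy from $m$ trajectories has a regret bound of order $\sqrt{\log N/m}$ (Foster et al., 2024). Observed rewards allow this to be reduced to $\log N/m$.

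**Theorem 7.** *With labels, and for any number of behaviours, some learner satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}\lesssim\sqrt{\frac{\log(2/(w\delta))}{nw}}+\frac{\log(N/(w\delta))}{nw}.$$

*Under the conditions of Theorem 1, $n_{\rm L}\gtrsim\frac{\log N}{w\varepsilon}+\frac1{w\varepsilon^2}$.*

*Proof.* See Appendix B.6. □

### 5.3 Value Classes in Place of Policy Classes

Anonymous (n.d.) models both the behaviours and their values. Corollary 5 shows that a model of the behaviours is enough to match the best of them. We now drop Assumption 1 and give the learner only a finite class $\mathcal F$ of pairs of $[0,1]$-valued functions. We assume that the environment is an MDP, that the behaviours are Markov, and that $(Q^{\beta_k},V^{\beta_k})\in\mathcal F$ for every $k$.

**Theorem 8.**

*(a) Suppose that, at each step, the state–action law of every policy is at most $C$ times that of every behaviour. With labels, some learner satisfies, with probability at least $1-\delta$,*

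$$\mathrm{Reg}\lesssim H\sqrt{\frac{C\log(2H|\mathcal F|/(w\delta))}{nw}}.$$

*(b) For every $n$, there is a family of such instances with $H=2$, two actions, $O(n^2)$ states, three behaviours, $w=1/8$, $C=10^4$ and a common class of size $|\mathcal F|\le6$. Every learner using $n$ unlabelled trajectories has expected regret at least $1/32$ on some member of the family.*

*Proof.* See Appendix B.7. □

Part (a) is the standard guarantee for one-step policy improvement (Kakade & Langford, 2002; Brandfonbrener et al., 2021). Part (b) shows that no algorithm retains this guarantee once the datasets are pooled.

## 6 Conclusion

With a finite realisable policy class, a learner can match the best well-represented behaviour without recovering the clusters. For large classes, the missing labels multiply the minimax sample size by $\min\{K,\Lambda/(w\varepsilon)\}+1/\varepsilon$, up to logarithmic factors. With only a class of behaviour value functions, their absence can make the sample size grow with the state space.

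## References

Anonymous. Offline reinforcement learning through trajectory clustering and lower bound penalisation. Manuscript under review, n.d.

D. Brandfonbrener, W. Whitney, R. Ranganath, and J. Bruna. Offline RL without off-policy evaluation. *NeurIPS*, 2021.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

R. F. Gundy. A decomposition for $L^1$-bounded martingales. *Annals of Mathematical Statistics*, 1968.

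J. Hanna, S. Niekum, and P. Stone. Importance sampling policy evaluation with an estimated behavior policy. *ICML*, 2019.

Z.-W. Hong, P. Agrawal, R. Tachet des Combes, and R. Laroche. Harnessing mixed offline reinforcement learning datasets via trajectory weighting. *ICLR*, 2023.

H. Hu, X. Wang, and S. S. Du. Policy-based trajectory clustering in offline reinforcement learning. arXiv preprint, 2025.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

C. Kausik, K. Tan, and A. Tewari. Learning mixtures of Markov chains and MDPs. *ICML*, 2023.

P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control*, 1982.

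M. A. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 2002.

L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

V. Tkachuk, G. Weisz, and C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809, 2024.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

Y. Wang and R. D. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661, 2020.

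## A Notations

- $[d]$: the set $\{1,\dots,d\}$.
- $a\lesssim b$: $a\le cb$ for a universal constant $c$.
- $\tilde O,\tilde\Theta$: bounds up to powers of the logarithm of the displayed expression. No factor of $\log N$ is hidden.
- $\chi^2(\pi\|\mu)$: the divergence $\int(\pi-\mu)^2/\mu$. Mixture components of zero weight are omitted from sums of divergences.
- $\mathbb E_\pi G_t$: the mean of $G_t$ over a fresh trajectory of $\pi$, with the function $G_t$ held fixed.
- $\min\{\pi/\nu,F\}$: taken to equal $F$ where $\nu=0$.

## B Proofs

We use two elementary inequalities for non-negative numbers:

$$(\mu-4\nu)_+\le2(\sqrt\mu-\sqrt\nu)^2,\qquad\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2.\tag{7}$$

### B.1 Proof of Proposition 2

Since $g_t\le1/16$, all weights stay positive. Hence $\nu_t>0$ wherever $\mu>0$. Put

$$y_{t,j}=g_t\Big(\frac{\pi_j(\tau_t)}{\nu_t(\tau_t)}-1\Big),\qquad X_t=\sum_jv_j\log(1+y_{t,j}).$$

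The update is $p_{t+1,j}=p_{t,j}(1+y_{t,j})$, so $\sum_tX_t\le\log M$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ trajectories. The product $\prod_t\big(e^{-X_t}/\mathbb E_te^{-X_t}\big)$ has mean one. By Markov's inequality and $1-z\le-\log z$, with probability at least $1-\delta$,

$$\sum_t\mathbb E_t\big[1-e^{-X_t}\big]\le\sum_tX_t+\log(1/\delta)\le\log(M/\delta).\tag{8}$$

We bound one summand from below and drop the index $t$. Let $L=\mu/\nu$, $\bar L=\min\{L,3\}$ and $z_j=\pi_j/\mu$. Then $y_j\ge g(\bar Lz_j-1)\ge-1/2$. On $[-1/2,\infty)$, the function $y/(1+y)$ is increasing and is at least $y-2y^2$. Jensen's inequality and $\sum_jv_jz_j=1$ give

$$1-e^{-X}\ \ge\ \sum_jv_j\frac{y_j}{1+y_j}\ \ge\ g(\bar L-1)-2g^2(\bar L-1)^2-2g^2\bar L^2\sum_jv_j(z_j-1)^2.$$

The last subtracted term has $\mu$-mean at most $162\eta^2I$, by (1) and $g\le3\eta$. For the other two terms, we claim that pointwise

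$$\mu\big[(\bar L-1)-2g(\bar L-1)^2\big]\ge\mu-\nu+\tfrac12(\sqrt\mu-\sqrt\nu)^2.\tag{9}$$

If $L\le3$, the left side minus $(\mu-\nu)$ equals $\nu(L-1)^2(1-2gL)$. This is at least $\frac12\nu(\sqrt L-1)^2$. If $L>3$, the left side equals $\mu(2-8g)\ge3\mu/2$, and the right side is at most $3\mu/2$. If $\nu=0$, both sides vanish.

Multiply (9) by $g=\eta G$, integrate, and use $G\ge1$. We obtain

$$\mathbb E_t\big[1-e^{-X_t}\big]\ge\eta\Big(\mathbb E_\mu G_t-\mathbb E_{\nu_t}G_t+\tfrac12D^2(\mu,\nu_t)\Big)-162\eta^2I.$$

Substituting into (8) proves the proposition. □

### B.2 Proof of Proposition 3

Expectations without a subscript are under $\nu$, and $U=U_H$. Integrating the likelihoods $\nu^\pm(\tau_{:h})$ over $a_h$ shows that $\mathbb E[u_h\mid x_h]=0$.

**Lemma 9.** *For $c>0$, the variable $Y=Y_H^c$ satisfies $|Y|\le3c$, $\mathbb EY=0$, and*

$$\mathbb EY^2\le\mathbb E[UY],\qquad\mathbb E\min\{U^2,c^2\}\le4\,\mathbb E[UY].$$

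*Proof.* The increments in (4) are centred and bounded by $2c$, and the process is frozen once it leaves $[-c,c]$. This gives the first two claims.

Let $\chi_h=\mathbf 1\{|Y^c_{h-1}|\le c\}$, which is a function of $x_h$. Put $e_h=u_h-[u_h]_c$ and

$$A_1=\sum_h\mathbb E\big[\chi_h[u_h]_c^2\big],\qquad A_2=\sum_h\mathbb E\big[\chi_h|e_h|\big].$$

Martingale increments at different steps are orthogonal, and $u_h[u_h]_c=[u_h]_c^2+c|e_h|$. Therefore

$$\mathbb E[UY]=A_1+cA_2,\qquad\mathbb EY^2\le A_1.$$

Let $U'=\sum_h\chi_hu_h$. Then $U'-Y=\sum_h\chi_h(e_h-\mathbb E[e_h\mid x_h])$, so $\mathbb E|U'-Y|\le2A_2$. We also have

$$\min\{U^2,c^2\}\le Y^2+2c\,|U'-Y|.$$

This is immediate if $|Y|>c$. Otherwise every $\chi_h$ equals one, so $U=U'$, and the inequality holds because $u\mapsto\min\{u^2,c^2\}$ is $2c$-Lipschitz. Taking expectations gives $\mathbb E\min\{U^2,c^2\}\le A_1+4cA_2\le4\,\mathbb E[UY]$. □

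Lemma 9 gives $|Z|\le24F\ell$ and $\mathbb EZ=0$. Since $\nu^\pm=(1\pm U)\nu$, both differences in (6) equal $\mathbb E[U\varphi]$.

Write $b=b_0$. For $|U|\le1$,

$$\sum_{i<\ell}\min\{U^2/b_i,\,b_i\}\ge\min\{U^2/b,\,|U|\}.$$

If $|U|\le b$, the term $i=0$ suffices. Otherwise $b_{i-1}<|U|\le b_i$ for some $1\le i<\ell$, and the terms $i-1$ and $i$ are each at least $|U|/2$. Lemma 9 now yields

$$\mathbb E[UZ]\ge2F\,\mathbb E\min\{U^2/b,|U|\}.$$

Next,

$$Uf\le F\min\{U^2/b,|U|\}+\frac{bf^2}{4F}.$$

This follows from the arithmetic–geometric mean inequality when $|U|\le b$, and from $0\le f\le F$ otherwise. As $b=32F\lambda$, we get

$$\mathbb E[Uf]\le\tfrac12\mathbb E[UZ]+8\lambda\,\mathbb Ef^2.$$

By Cauchy–Schwarz and Lemma 9,

$$\mathbb EZ^2\le\Big(\sum_i\frac{8F}{b_i}\Big)\sum_i\frac{8F}{b_i}\,\mathbb E\big[(Y_H^{b_i})^2\big]\le\frac{16F}b\,\mathbb E[UZ]=\frac{\mathbb E[UZ]}{2\lambda}.$$

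The last two displays give $\mathbb E[U\varphi]\le\lambda\,\mathbb E[8f^2-Z^2]$. Finally, $Z^2\ge\varphi^2/2-f^2$, which proves (6). □

### B.3 Proof of Theorem 4

The parameters satisfy $32F\lambda\ge1/n$, so $b_{\ell-1}\ge1$. Proposition 3 gives $|\varphi_t|\le B$, and hence $G_t^\pm\in[1,3]$. With probability at least $1-2\delta$, inequality (3) holds for both clusterings. Denote its right side by $\rho$. By the choice of $\eta$,

$$\rho\lesssim\sqrt{\frac{I\log(M/\delta)}n}+\frac{\log(M/\delta)}n.$$

Let $\langle\cdot\rangle$ denote the average over $t$, and define

$$\theta=\langle\mathbb E_{\nu_t}f_t\rangle,\qquad e=\langle\mathbb E_\mu\varphi_t\rangle-\theta,\qquad\sigma^2=\langle\mathbb E_{\nu_t}\varphi_t^2\rangle,$$

$$\Delta_\pm=\langle D^2(\mu,\nu_t^\pm)\rangle,\qquad\Delta=\langle D^2(\mu,\nu_t)\rangle.$$

**Bias.** We have $\mathbb E_{\nu_t}f_t^2\le F\,\mathbb E_{\nu_t}f_t\le F$. Multiply (3) by $B$ and add the average of (6). For each sign, this gives

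$$\pm e+\tfrac B2\Delta_\pm+\tfrac\lambda2\sigma^2\le\Gamma,\qquad\text{where }\Gamma=B\rho+9\lambda F.$$

By convexity, $\Delta\le(\Delta_++\Delta_-)/2$. Using the two inequalities separately and then adding them, we find

$$|e|\le\Gamma,\qquad B\Delta+\lambda\sigma^2\le2\Gamma.\tag{10}$$

**Fluctuations.** Since $\lambda B\le1$, and $\exp(z)\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E_\mu\exp(\pm\lambda\varphi_t)\le\exp\big(\pm\lambda\,\mathbb E_\mu\varphi_t+\lambda^2\,\mathbb E_\mu\varphi_t^2\big).$$

Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2\delta$,

$$\big|\hat J(\pi)-\langle\mathbb E_\mu\varphi_t\rangle\big|\le\lambda\langle\mathbb E_\mu\varphi_t^2\rangle+\frac{\log(1/\delta)}{\lambda n}.$$

By (7) and (10), $\lambda\langle\mathbb E_\mu\varphi_t^2\rangle\le2\lambda\sigma^2+2\lambda B^2\Delta\le4\Gamma$. Thus

$$|\hat J(\pi)-\theta|\le5\Gamma+\frac{\log(1/\delta)}{\lambda n}.$$

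**Clipping.** We have

$$J(\pi)-\mathbb E_{\nu_t}f_t=\int(\pi-4C\nu_t)_+\,R\ \ge\ 0.$$

If $\pi\le C\mu$, then (7) bounds this integral by $2CD^2(\mu,\nu_t)$. In that case $J(\pi)-\theta\le2C\Delta\le2\Gamma$.

The theorem follows with $\mathcal E=7\Gamma+\log(1/\delta)/(\lambda n)$, which has the stated order. □

### B.4 Proof of Corollary 5

Apply Theorem 4 to each $\pi\in\Pi$, with $\delta/(4N)$ in place of $\delta$. A behaviour of share at least $w$ satisfies $\beta_k\le C\mu$. Therefore

$$J(\hat\pi)\ge\hat J(\hat\pi)-\mathcal E\ge\hat J(\beta_k)-\mathcal E\ge J(\beta_k)-2\mathcal E.$$

Taking $\mathcal M=\Pi$ and $I=\Lambda-1$ gives the first entry of the minimum.

For the second, let $\mathcal M$ consist of all mixtures of at most $K$ elements of $\Pi$ whose weights are multiples of $1/n$. Then $M\le(N(n+1))^K$. Draw labels $k_1,\dots,k_n$ independently according to the shares, and let $\tilde\mu=\frac1n\sum_i\beta_{k_i}\in\mathcal M$. Then

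$$\mathbb E\tilde\mu=\mu,\qquad\mathbb E\,\chi^2(\tilde\mu\|\mu)=\frac{K_{\rm eff}-1}n\le\frac Kn.$$

So (1) holds with $v$ equal to the law of $\tilde\mu$ and $I=K/n$. This gives the second entry. The learner uses whichever dictionary has the smaller bound. □

### B.5 Proof of Theorem 6

It suffices to prove the two terms separately.

**The first term.** Let $H=1$, and let the state $s$ be uniform on $[d]$, where $d=\lfloor\log_2N\rfloor-1$. The actions are $\pm1$ and an idle action of reward zero. Put $\gamma=3\varepsilon$. For $\theta\in\{\pm1\}^d$, action $a=\pm1$ has a Bernoulli reward of mean $\frac12+\gamma a\theta_s$.

One behaviour has share $w$ and plays $\theta_s$. The other has share $1-w$. It plays $-\theta_s$ with probability $w/(1-w)$ and idles otherwise. As $\theta$ varies, there are $2^{d+1}\le N$ such policies.

The pooled policy plays each sign with probability $w$, whatever $\theta$ is. For $\gamma\le1/4$, the Kullback–Leibler divergence between the Bernoulli laws of means $\frac12\pm\gamma$ is at most $22\gamma^2$. Flipping one coordinate of $\theta$ therefore changes the data law by a divergence of at most $44nw\gamma^2/d$.

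Suppose that $n\le d/(88w\gamma^2)$. Pinsker's inequality bounds the corresponding total variation distance by $1/2$. For uniform $\theta$, the learner then fails to play $\theta_s$ with probability at least $1/4$. Each failure costs at least $2\gamma$, so its expected regret is at least $\gamma/2>\varepsilon$.

**The second term: parameters.** Set

$$d=\min\Big\{K-1,\Big\lfloor\frac1{33\varepsilon}\Big\rfloor\Big\},\qquad q=\min\Big\{\Big\lfloor\frac{K-1}d\Big\rfloor,\Big\lfloor\frac\Lambda{9w}\Big\rfloor\Big\},$$

$$p=33d\varepsilon,\qquad m=\Big\lfloor\frac{N-2}{qd}\Big\rfloor.$$

Then $d,q\ge1$, $p\le1$, $qd\le K-1$ and $\kappa\lesssim qd\le\kappa$. The condition $N\ge(10\kappa)^7$ gives $m\ge N/(2\kappa)$. Consequently,

$$m\ge\sqrt N,\qquad\sqrt m\ge350\,qd^3.\tag{11}$$

**Environments.** At the first step, the agent idles or enters one of $q$ regions. Idling pays $p(\frac12-\frac1{8d})$ and leads to a terminal state with one action and no reward. Entering region $i$ pays nothing and leads to that terminal state with probability $1-p$. Otherwise it leads to a state $(i,\xi)$, where $\xi$ is uniform on $\{\pm1\}^{d\times m}$. There the agent plays $a\in\{\pm1\}$ and receives $(1-ay)/2$, for a random sign $y$.

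The class $\Pi$ has $2+qdm\le N$ members:

- the idle policy;
- the policy $\beta^\circ$, which enters a uniform region and plays a uniform sign;
- for $i\in[q]$, $j\in[d]$ and $l\in[m]$, the policy $\beta_{ijl}$, which enters region $i$ with probability $w/(1-w)$, idles otherwise, and plays $\xi_{jl}$.

In the *null instance*, $y$ has mean $a/(2d)$. The behaviours are $\beta^\circ$, with share $2w$, and the idle policy, with share $1-2w\ge w$. Entering a region has value $p(\frac12-\frac1{4d})$, so idling is better by $p/(8d)$.

In *instance* $\theta\in[m]^{q\times d}$, the sign $y$ is independent of $a$ given the state, and has mean

$$g_i(\xi)=\frac1d\sum_{j=1}^d\xi_{j,\theta_{ij}}.$$

The behaviours are $\beta^\circ$, with share $w$, and the $qd$ policies $\beta_{ij\theta_{ij}}$, each with share $(1-w)/(qd)$. Now $J(\beta^\circ)=p/2$, so idling is worse than $\beta^\circ$ by $p/(8d)$.

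**Admissibility.** Every instance has at most $K$ behaviours, and the null instance has $K_{\rm eff}\le2$. Consider the sum in Definition 1 for instance $\theta$. The behaviour $\beta^\circ$ contributes at most 1. The single idle trajectory contributes at most 1 in total. On a trajectory entering region $i$, each $\beta_{ij\theta_{ij}}$ has posterior probability at most $2/d$, by comparison with $\beta^\circ$. Hence

$$K_{\rm eff}\le2+qd\cdot\frac w{1-w}\cdot\frac2d\le2+3qw\le\Lambda.$$

**Indistinguishability.** In every instance, each region is entered with probability $2w/q$. Given that a state $(i,\xi)$ is reached, the rest of the observation is equivalent to $(\xi,a,y)$. Its density relative to the uniform law is $1+ay/(2d)$ in the null instance, and $(1+ag_i/2)(1+yg_i)$ in instance $\theta$. The difference is

$$\delta_i=\Big(\frac a2+y\Big)g_i+\frac{ay}2\Big(g_i^2-\frac1d\Big).$$

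Take a second parameter $\theta'$, with corresponding functions $g_i'$ and $\delta_i'$. Let $o_i=|\{j:\theta_{ij}=\theta'_{ij}\}|$ and $o=\sum_io_i$. Under the uniform law,

$$\mathbb E[g_ig_i']=\frac{o_i}{d^2},\qquad\mathbb E\Big[\Big(g_i^2-\frac1d\Big)\Big(g_i'^2-\frac1d\Big)\Big]=\frac{2o_i(o_i-1)}{d^4}\le\frac{o_i}{2d^2}.$$

In the next expectation, the cross terms vanish under the symmetry $(a,y)\mapsto(-a,-y)$. Since the denominator is at least $1/2$,

$$\mathbb E\Big[\frac{\delta_i\delta_i'}{1+ay/(2d)}\Big]\le\frac52\cdot\frac{o_i}{d^2}+\frac12\cdot\frac{o_i}{2d^2}\le\frac{3o_i}{d^2}.$$

We must also exclude the possibility that the learner predicts $y$ well enough to beat $\beta^\circ$. For this purpose, append to the dataset an independent test pair $(\xi_i^*,y_i^*)$ for each region.

Let $P_\theta$ be the joint law of the data and test pairs in instance $\theta$, so pair $i$ has density $1+yg_i(\xi)$. Let $P_0$ be the law of the null data together with *uniform* test pairs. Then

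$$\int\frac{dP_\theta\,dP_{\theta'}}{dP_0}\le\Big(1+\frac{6wp\,o}{qd^2}\Big)^n\prod_i\Big(1+\frac{o_i}{d^2}\Big)\le\exp\Big[\Big(1+\frac{6nwp}{qd^2}\Big)o\Big].$$

Suppose that

$$n\le\frac{qd^2\log m}{12wp}=\frac{qd\log m}{396\,w\varepsilon}.\tag{12}$$

Let $\bar P$ be the average of $P_\theta$ over uniform $\theta$. For independent uniform $\theta$ and $\theta'$, the overlap $o$ is binomial with parameters $qd$ and $1/m$. Therefore

$$1+\chi^2(\bar P\|P_0)\le\mathbb E\big[(\mathrm e\sqrt m)^o\big]\le\exp(\mathrm e\,qd/\sqrt m).$$

By (11), $\chi^2(\bar P\|P_0)\le1/(64d^2)$. The total variation distance between $\bar P$ and $P_0$ is thus at most $1/(16d)$.

**Regret.** Train the learner on the data and run its policy once, defining a score $X\in[0,1]$ as follows. If it idles, set $X=\frac12-\frac1{8d}$. If it enters region $i$, show it the state $(i,\xi_i^*)$, and set $X=(1-ay_i^*)/2$ for the action $a$ that it plays. In instance $\theta$, its expected value is $p\,\mathbb E_{P_\theta}X$.

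Let $\alpha$ be the probability that the policy enters a region under $P_0$. The regret in the null instance is $p\alpha/(8d)$. Also $\mathbb E_{P_0}X=\frac12-\frac{1-\alpha}{8d}$, so the average regret over $\theta$ is at least

$$p\Big(\frac{1-\alpha}{8d}-\frac1{16d}\Big).$$

These two quantities sum to $p/(16d)$. Some instance therefore has expected regret at least $p/(32d)>\varepsilon$. This holds for every $n$ satisfying (12), and the right side of (12) is $\gtrsim\kappa\log N/(w\varepsilon)$. □

### B.6 Proof of Theorem 7

**One cluster.** Suppose that we have $2m$ trajectories from $\beta\in\Pi$. Let $\nu$ maximise the likelihood of the first $m$ over $\Pi$. For each $\pi$,

$$\mathbb E\prod_{t\le m}\sqrt{\pi(\tau_t)/\beta(\tau_t)}\le\exp\big(-mD^2(\beta,\pi)/2\big).$$

Markov's inequality and a union bound give $D^2(\beta,\nu)\le\rho:=2\log(N/\delta)/m$, with probability at least $1-\delta$.

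Define $g_\pi=(\min\{\pi/\nu,4\}-1)R\in[-1,3]$. Let $S(\pi)$ be the mean of $g_\pi-g_\pi^2$ over the other $m$ trajectories, and let $\hat\pi$ maximise $S$ over $\Pi$. We use four estimates.

1. For all $\pi$, $\mathbb E_\nu g_\pi\le J(\pi)-J(\nu)$. By (7), also $\mathbb E_\nu g_\beta\ge J(\beta)-J(\nu)-2\rho$.
2. We have $\mathbb E_\beta g_\beta^2\le36\rho$. This follows from $\beta(\min\{\beta/\nu,4\}-1)^2\le36(\sqrt\beta-\sqrt\nu)^2$.
3. The identity $\beta-\nu=2\sqrt\beta(\sqrt\beta-\sqrt\nu)-(\sqrt\beta-\sqrt\nu)^2$ and Cauchy–Schwarz give $|\mathbb E_\beta g_\pi-\mathbb E_\nu g_\pi|\le\frac12\mathbb E_\beta g_\pi^2+5\rho$.
4. We have $|g_\pi-g_\pi^2|\le2|g_\pi|$. By Bernstein's inequality, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies $|S(\pi)-\mathbb E_\beta[g_\pi-g_\pi^2]|\le\frac12\mathbb E_\beta g_\pi^2+O(\rho)$.

Together they imply

$$S(\pi)\le J(\pi)-J(\nu)+O(\rho)\quad\text{for all }\pi\in\Pi,\qquad S(\beta)\ge J(\beta)-J(\nu)-O(\rho).$$

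Hence $J(\hat\pi)\ge J(\beta)-O(\rho)$.

**Choosing a cluster.** We may assume $nw\ge8\log(2/(w\delta))$, since otherwise the bound is trivial. Call a label *frequent* if it occurs at least $nw/2$ times. By Chernoff's bound, all labels of share at least $w$ are frequent with probability at least $1-\delta$.

Condition on the labels. At most $2/w$ of them are frequent. Apply Hoeffding's inequality and the one-cluster result to each, with failure probability of order $w\delta$. Choose the frequent label with the highest mean return, and output the policy learned from it. Rescaling $\delta$ gives the upper bound.

**Lower bounds.** Let $d=\lfloor\log_2N\rfloor-1$, $p=5\varepsilon$ and $H=1$. With probability $p$, the state is uniform on $[d]$. Otherwise it is a state with one action and no reward. In state $s\in[d]$, action $\theta_s\in\{\pm1\}$ pays 1, while the opposite action and idling pay 0. One behaviour has share $w$ and plays $\theta_s$. The other always idles.

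If $nwp\le d/2$, then with probability at least $1/2$ the first behaviour is never observed in a given state. For uniform $\theta$, the expected regret is therefore at least $p/4>\varepsilon$. This gives $n_{\rm L}\gtrsim\log N/(w\varepsilon)$.

For the other term, take one state and two actions. A behaviour of share $w$ plays the first action, whose reward is Bernoulli with mean $\frac12\pm\gamma$, where $\gamma=5\varepsilon$. The other behaviour plays the second action, which pays $\frac12$. If $22nw\gamma^2\le1/2$, the two data laws are within total variation distance $1/2$. One of the two instances then has expected regret at least $\gamma/4>\varepsilon$. □

### B.7 Proof of Theorem 8

**(a)** Choose a frequent label as in Appendix B.6, and let $\beta$ be its behaviour. At each step, regress the observed reward-to-go in that cluster on the action-value functions in $\mathcal F$. Let $\hat\pi$ be greedy for the resulting estimate $\hat Q$.

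Well-specified least squares over a finite $[0,1]$-valued class $\mathcal F$, with $m$ samples, has mean squared error $O(\log(|\mathcal F|/\delta)/m)$ with probability $1-\delta$. We apply this to every step and every frequent label. By the performance difference identity and greediness,

$$\begin{aligned}J(\beta)-J(\hat\pi)&=\sum_h\mathbb E_{\hat\pi}\big[Q^\beta(s_h,\beta)-Q^\beta(s_h,\hat\pi)\big]\\&\le\sum_h\mathbb E_{\hat\pi}\big[|Q^\beta-\hat Q|(s_h,\beta)+|Q^\beta-\hat Q|(s_h,\hat\pi)\big].\end{aligned}$$

Here a policy in the second argument means an average over its action. Each of the $2H$ terms is an expectation under the state–action law of some policy. It is therefore at most $\sqrt C$ times the root mean squared error under $\beta$. Adding the error in choosing the label proves (a).

**(b)** Let $\zeta=1/100$. The initial state is uniform on a set of size $100(n+1)^2$. To draw an instance, choose a uniform bit $z$, and mark each initial state as a *trap* independently with probability $1/4$.

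The actions are 0 and 1, and the first step has no reward. The second-step states are $u_0$, $u_1$ and $u_*$. At $u_0$ and $u_1$, the reward equals the action. At $u_*$, it is $1/2$.

Action $z$ leads to $u_z$ with probability $1-\zeta/2$, and to $u_*$ otherwise. Action $1-z$ leads to $u_*$ from a trap, and to $u_{1-z}$ from any other initial state. The behaviours are given below, and they all act uniformly at $u_{1-z}$ and $u_*$.

| Behaviour | Share | Probability of first action $1-z$ | Probability of action 1 at $u_z$ |
|---|---|---|---|
| $\beta_1$ | $1/8$ | $\zeta$ | $1-\zeta$ |
| $\beta_2$ | $1/8$ | $\zeta$ | $\zeta$ |
| $\beta_3$ | $3/4$ | $\zeta$ at traps, $(8-7\zeta)/9$ elsewhere | $1/2$ |

Every action has probability at least $\zeta$, so the coverage condition holds with $C=\zeta^{-2}$.

Every behaviour has value $1/2$ at both $u_{1-z}$ and $u_*$. Hence no $Q^{\beta_k}$ depends on the set of traps. The same holds for $V^{\beta_k}$, because $\beta_1$ and $\beta_2$ ignore the traps and $V^{\beta_3}\equiv1/2$. Six pairs, indexed by $(z,k)$, thus realise all behaviour values in the family.

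Average one pooled trajectory over whether its initial state is a trap. Action $1-z$ has probability

$$\frac\zeta4+\frac34\Big(\frac\zeta4+\frac34\cdot\frac{8-7\zeta}9\Big)=\frac12.$$

It is taken at a trap with probability $\zeta/4$. So the first action $a$ is uniform, and the next state is $u_a$ with probability $1-\zeta/2$ and $u_*$ otherwise. The second action is also uniform, because $\beta_1$ and $\beta_2$ reach $u_z$ equally often. This trajectory law does not depend on $z$.

With probability at least $0.995$, the initial states of the $n$ training episodes and one test episode are distinct. On this event, the learner's first test action is independent of $z$ and of whether the test state is a trap. With probability $1/8$, it takes action $1-z$ at a trap and earns only $1/2$. Its expected return is therefore at most $15/16+0.005=0.9425$.

In every instance, $J(\beta_1)\ge(1-\zeta)^2(1-\zeta/2)\ge0.975$. The average regret is at least $0.0325>1/32$. □

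## C Related Work

**Heterogeneous datasets** Anonymous (n.d.) and Hu et al. (2025) cluster offline trajectories by their generating policy, and the latter point out that such clusterings can be ambiguous. Kausik et al. (2023) prove recovery guarantees under separation and mixing. Hong et al. (2023) reweight mixed datasets by return. Foster et al. (2024) give horizon-independent guarantees for cloning one realisable expert, and we follow their use of the trajectory-level Hellinger distance. We know of no earlier minimax comparison of labelled and unlabelled mixtures for our objective.

**Estimated behaviour policies** Hanna et al. (2019) study importance sampling with a fitted behaviour policy. The results closest to Theorem 4 concern one-step problems. Wang & Shah (2020) remove the first-order bias of inverse propensity weighting for sparse logistic propensities and an arbitrary outcome regression. Gu et al. (2026) obtain a squared stochastic error for general nuisance classes, and Gu (2026) extends the Wang–Shah correction to general propensity classes. The principle that one nuisance model can give a second-order remainder is thus not new. Theorem 4 establishes it at every horizon, for mixtures with arbitrarily many components whose likelihood ratios may be unbounded.

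**Techniques** The update (2) modifies that of Newton (2002) and Orseau et al. (2017). Its tilt is related to reward-biased estimation (Kumar & Becker, 1982). Action-centred control variates are standard in doubly robust evaluation (Jiang & Li, 2016), and (4) is a stopping-and-clipping decomposition in the style of Gundy (1968). Choosing a statistic to neutralise an online test follows the idea of defensive forecasting (Vovk et al., 2005). The sampling step in Appendix B.4 is Maurey's empirical method. Appendix B.5 uses Assouad's method, correlated perturbations of propensity and outcome (Robins et al., 2009), and the second-moment method for sparse alternatives (Ingster & Suslina, 2003).

**Value realisability** Hiding a random subset of a large state space is the device of Foster et al. (2022). Viano et al. (2026) prove a two-step lower bound for offline imitation when the expert's value function is realisable. In Theorem 8, rewards are observed and every behaviour has full coverage, so the difficulty comes from pooling alone. The positive result of Tkachuk et al. (2024) assumes a single Markov behaviour and linear value functions for all policies.

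## D Limitations

Our policy-class results assume independent trajectories and a finite class containing every behaviour. The learner needs $w$ and an upper bound on $K$ or $K_{\rm eff}$. The guarantees concern matching the best behaviour, and they do not cover policies stitched together from different behaviours. The rates are worst-case and are sharp only up to logarithmic factors, in the parameter range of Theorem 1. The algorithm enumerates $\Pi$, and we do not know whether the optimal rate for $K\ll\Lambda/(w\varepsilon)$ can be reached in time polynomial in both $N$ and $K$.
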